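# On Escaping Worst-Case Nash Equilibria by Randomization in Atomic Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case equilibria of atomic congestion games leave every agent indifferent, which suggests that randomizing agents will abandon them. We study how much randomization achieves in a number of revisions per agent that does not grow with the game. Our positive results concern expected time averages. They assume normalized costs and boundedly many actions per agent, each with at most $k$ resources, and they carry an arbitrarily small additive error per agent. For untolled polynomial costs of fixed degree, log-linear learning with small noise, started at any equilibrium, beats the price of anarchy by $\Omega(1/k)$, however the actions overlap. This order is optimal: in some games, every revision rule that favors cheaper actions stays within $O(1/k)$ of the price of anarchy for an exponentially long time. Geometry changes the answer. On planar road networks with bounded degree, bounded route length and polynomial costs, log-linear learning nearly minimizes the potential, for any number of agents and destinations. Marginal-cost tolls then make traffic nearly optimal. Among families of bounded-degree interaction graphs, this guarantee on the potential holds exactly for the hyperfinite ones.

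## I. Introduction

The cost of selfish behavior on shared infrastructure is usually measured by the *price of anarchy* (PoA). In atomic congestion games it equals $5/2$ for affine costs [2], and it is known exactly for polynomial costs of every degree [3]. The same bounds govern no-regret play [4], and local tolls lower them only in part [5].

Recent work asks whether the equilibria behind these bounds matter in practice. Seaton and Brown [6] showed that an equilibrium has a better guarantee when its *stability margin* is large, that is, when agents strongly prefer it to the optimum. Hill, Collins and Brown [1] extended this tradeoff to tolled congestion games and proved that all agents are indifferent at a worst-case equilibrium. They interpret this as evidence that bad games require fine-tuning and that randomizing agents will easily avoid bad equilibria. In the same spirit, Piliouras et al. [7] show that the standard worst-case equilibria are strict saddles of the potential.

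Whether randomization helps is a question about time. Log-linear learning [8] with small noise ultimately favors minimizers of the potential, which are far better than worst-case equilibria [9], but it can take exponentially long to converge [10]. Variants converge quickly when there are few kinds of agents [11], [12], or when the network is extension-parallel [13]. In coordination games, speed is known to depend on geometry [14], [15]. Closest to our third result, Hutchcroft, Rospuskova and Tamuz [16] show that a lazy logit dynamics nearly coordinates an amenable network in bounded time. To our knowledge, no earlier work shows that log-linear learning beats the PoA in bounded time for arbitrarily overlapping actions, or determines by how much.

Our contributions are as follows. The positive results hold under the assumptions, and with the additive error, stated in the abstract.

1. First, Theorem III.1 shows that for untolled polynomial costs, log-linear learning beats the PoA by $\Omega(1/k)$ within boundedly many revisions per agent. The reason is that noise *creates* a stability margin.
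2. Then, Theorem III.6 shows that no rule favoring cheaper actions can guarantee a gain above $O(1/k)$, even in exponential time. The construction works under any linear local toll, and a variant survives random perturbation of all costs. Thus, for long actions, neither suggestion of [1] extends to equilibria that are arbitrarily close to worst-case.
3. Finally, Theorem III.7 shows that log-linear learning nearly minimizes the potential in bounded time whenever deleting few resources breaks the game into small pieces. For bounded-degree interaction graphs, this condition is also necessary. Section IV applies it to planar road networks with short routes.

Our basic tool, entropy dissipation without mixing, goes back to Holley [17] and was developed for algorithms by Liu et al. [18]. The lower bound uses expansion to correct errors, as in expander codes [19].

## II. Model

Each agent $i\in[n]$ selects an action $a_i\in\mathcal A_i\subseteq 2^E$, where $E$ is a finite set of resources. An agent has *access* to the resources that appear in its actions. Let $|a|_e$ be the number of users of $e$ in allocation $a$. Each cost function $\ell_e$ is a nonnegative combination of given nonnegative basis functions, at least one of which is positive at $1$. *Polynomial costs of degree $d\ge1$* have basis $1,x,\dots,x^d$. The system cost is
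$$L(a)=\sum_{e}|a|_e\,\ell_e(|a|_e),$$
and its minimum $L^*$ is assumed positive.

### A. Tolling Mechanisms

As in [1], a linear local mechanism $T$ assigns tolls $\tau_e=T(\ell_e)\ge0$, with $T$ linear. With $f_e=\ell_e+\tau_e$, agent $i$ experiences the cost $J_i(a)=\sum_{e\in a_i}f_e(|a|_e)$. Put
$$F_e(x)=\sum_{z=1}^x f_e(z),\qquad \Delta_e(x)=f_e(x+1)-f_e(x).$$

**Definition 1.** For positive integers $k,K,p$, a game is *$(k,K,p)$-regular* if:

- each agent has at most $K$ actions, each with at most $k$ resources;
- each $f_e$ is nondecreasing, $f_e(1)\le1$, and $f_e(x)/x^p$ is nonincreasing.

There is no bound on how many agents share a resource. Regularity gives, for $x\ge1$,
$$f_e(x)\le x^p,\qquad x\Delta_e(x)\le(2^p-1)f_e(x),\qquad F_e(x)\le xf_e(x)\le2^pF_e(x).\tag{1}$$
The last inequality follows from the middle one by induction on $x$.

Untolled polynomial costs with $\ell_e(1)\le1$ meet the cost condition with $p=d$. Marginal-cost tolls turn $x^j$ into $x^{j+1}-(x-1)^{j+1}$, and the condition then holds with $p=2d$.

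### B. Nash Equilibrium and Noisy Revisions

A *Nash equilibrium* is an allocation in which no agent can lower its cost alone. A unilateral move changes the mover's cost and the potential $\Phi(a)=\sum_eF_e(|a|_e)$ by the same amount [20]. Write $\Phi^*=\min_a\Phi(a)$.

Agents revise at the rings of independent rate-one Poisson clocks, so time counts revisions per agent. The allocation at time $t$ is $X_t$.

**Definition 2.** A revision rule is *monotone* if, given the history, a revising agent never assigns an action more probability than a strictly cheaper one. The rule may depend on the agent, the time and the history. *Log-linear learning* with parameter $\beta\ge0$ chooses $a_i'$ with probability proportional to $\exp(-\beta J_i(a_i',a_{-i}))$.

Monotone rules include best response with random tie-breaking or uniform mistakes, and log-linear learning with any cooling schedule. For fixed $\beta$, log-linear learning is reversible with respect to $\pi(a)\propto e^{-\beta\Phi(a)}$.

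### C. Performance Metrics and Research Goal

Fix a reference allocation $o$, and put $N=n+\Phi(o)$. For a coalition $U\subseteq[n]$, let $a^U$ be $a$ with the members of $U$ switched to their actions in $o$. Define
$$h_i(a)=\Phi(a^{\{i\}})-\Phi(a),\qquad H=\sum_ih_i,\qquad H^-=\sum_ih_i^-,$$
where $h^\pm=\max\{\pm h,0\}$. When $o$ is optimal, $H(a)/L(a)$ is the ratio that defines the stability margin in [1].

When one resource $e$ is under discussion, we drop its subscript and write $x=|a|_e$ and $y=|o|_e$. We write $w$ for the number of agents who use it in both allocations. Thus $x-w$ agents *leave* it and $y-w$ agents *enter* it.

A time window $[t_0,t_0+W]$ is *admissible* if $X_0$ is a Nash equilibrium, or if $X_0$ is arbitrary and $t_0\ge2\ln(kn^p)$. We write
$$\langle\psi\rangle=\frac1W\int_{t_0}^{t_0+W}\mathbb E\,\psi(X_t)\,dt .$$

A bound holds *eventually* if there is a $\beta_0$, and for each $\beta\ge\beta_0$ a $W_0$, such that it holds under log-linear learning on every admissible window with $W\ge W_0$. These thresholds may depend on $k,K,p$ and the other fixed parameters of the statement. **They do not depend on $n$, on the particular game, or on $o$.**

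**Problem II.1.** Determine how far below the PoA noisy revisions can drive $\langle L\rangle/L^*$ in windows whose length does not grow with the game.

## III. Main Results

Sections III-A and III-B solve Problem II.1 up to a constant factor for untolled polynomial costs. Section III-C treats games with geometric structure. Throughout, $C_p$ denotes a constant that depends only on $p$ and may change from line to line.

### A. Noise Creates a Stability Margin

Let $q\ge1$ be the integer part of the positive root of $(x+1)^d=x^{d+1}$. This root is not an integer. Define $\lambda$ and $\mu$ by
$$(x+1)^d=\lambda+\mu x^{d+1}\qquad\text{for }x\in\{q,q+1\}.$$
The untolled PoA for degree $d$ is $\rho_d=\lambda/(1-\mu)$, and a finite game attains it [3].

**Theorem III.1.** *For every $d\ge1$ there is $c_d>0$ with the following property. Fix $k$, $K$ and $\varepsilon>0$. In untolled $(k,K,d)$-regular games with polynomial costs of degree $d$, eventually*
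$$\langle L\rangle\le\Big(\rho_d-\frac{c_d}{k}\Big)L^*+\varepsilon n .$$
*For $d=1$ and $k\ge2$, the factor may be taken to be $\frac52-\frac1{3k}$.*

If all actions cost at least a fixed positive amount, then $L^*=\Omega(n)$, and the additive term can be absorbed by slightly reducing $c_d$.

The idea is that an agent who leaves a resource by mistake makes it cheaper for another agent, who may enter before the mistake is undone. Independent mistakes therefore carry out joint moves. A state can resist all such moves only if its agents have a positive margin. We make this precise in four lemmas, the first three of which allow tolls.

**Lemma III.2.** *In a regular game with $\beta>\ln K$, we have $\mathbb E\Phi(X_t)\le C_pN$ throughout every admissible window. For every $\varepsilon>0$, eventually $\langle H^-\rangle\le\varepsilon N$.*

*Proof.* The expected cost of a log-linear choice exceeds the least available cost by at most $(\ln K)/\beta$. Hence
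$$\frac{d}{dt}\mathbb E\Phi(X_t)\le-\mathbb EH^-(X_t)+\frac{n\ln K}{\beta}.\tag{2}$$
Treating $x\ge2^{p+1}y$ and $x<2^{p+1}y$ separately gives $yf(x+1)\le\frac12xf(x)+C_p\,yf(y)$. By (1),
$$-H^-(a)\le H(a)\le\sum_e\big[yf(x+1)-xf(x)\big]\le C_p\Phi(o)-\tfrac12\Phi(a).\tag{3}$$
It follows that $\mathbb E\Phi(X_t)\le e^{-t/2}\Phi(X_0)+C_pN$.

At an equilibrium $H\ge0$, so (3) gives $\Phi(X_0)\le C_p\Phi(o)$. For an arbitrary start, $\Phi(X_0)\le kn^{p+1}$. This proves the first claim for both kinds of admissible window. Integrating (2) then gives $\langle H^-\rangle\le(C_p/W+(\ln K)/\beta)N$. ∎

Call a coalition $U$ *$(\eta,B)$-open* at $a$ if
$$\Phi(a^U)\le\Phi(a)-\eta\qquad\text{and}\qquad\Phi(a^{U'})\le\Phi(a)+B\ \text{ for all }U'\subseteq U.$$

**Lemma III.3.** *Fix $s$ and $\eta,B,\varepsilon>0$. In a regular game, let $\mathcal U$ be a fixed family of coalitions of size at most $s$, with each agent in at most $s$ of them. Let $\mathrm{op}(a)$ count those that are $(\eta,B)$-open at $a$. Eventually $\langle\mathrm{op}\rangle\le\varepsilon N$.*

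*Proof.* Let $\nu_t$ be the law of $X_t$, and put $g_t=\sqrt{\nu_t/\pi}$. Let $P_i$ be conditional expectation under $\pi$ given $a_{-i}$, and put $\mathcal E_i(g)=\mathbb E_\pi(g-P_ig)^2$.

The process has generator $\sum_i(P_i-I)$. The inequality $(u^2-v^2)\ln(u^2/v^2)\ge4(u-v)^2$ gives the standard estimate
$$\frac d{dt}\mathrm{KL}(\nu_t\|\pi)\le-4\sum_i\mathcal E_i(g_t).$$
Also $0\le\mathrm{KL}(\nu_t\|\pi)\le\beta\,\mathbb E\Phi(X_t)+n\ln K$. By Lemma III.2, the average of $\sum_i\mathcal E_i(g_t)$ over the window is therefore at most $C_p\beta N/W$.

Fix $t$ and $U=\{i_1,\dots,i_m\}\in\mathcal U$. Write $g=g_t$ and $a^j=a^{\{i_1,\dots,i_j\}}$. Since $P_{i_j}g$ takes the same value at $a^{j-1}$ and $a^j$,
$$g(a)=g(a^U)+\sum_{j=1}^m\Big[(g-P_{i_j}g)(a^{j-1})-(g-P_{i_j}g)(a^j)\Big].$$
Each map $a\mapsto a^j$ is at most $K^s$-to-one. If $U$ is open at $a$, then $\pi(a)\le e^{-\beta\eta}\pi(a^U)$ and $\pi(a)\le e^{\beta B}\pi(a^j)$. Square the identity, apply Cauchy–Schwarz, and sum with weights $\pi(a)$ over these $a$:
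$$\nu_t(U\text{ is open})\le(2s+1)K^s\Big[e^{-\beta\eta}+2e^{\beta B}\sum_{i\in U}\mathcal E_i(g)\Big].$$
Summing over $\mathcal U$ and averaging over time gives
$$\langle\mathrm{op}\rangle\le s(2s+1)K^s\Big[e^{-\beta\eta}+\frac{C_p\beta e^{\beta B}}{W}\Big]N .$$
Choose $\beta$ large, and then $W$ large. ∎

For an integer $z\ge2$, define the *interaction* on a resource by
$$Q=\mathbf 1_{\{x+y\le z\}}(x-w)(y-w)\Delta(x)-\binom{x-w}2\Delta(x-1)-\binom{y-w}2\Delta(x+1),\tag{4}$$
where terms with coefficient zero are omitted.

**Lemma III.4.** *Fix $z$ and $\varepsilon>0$. In regular games, eventually*
$$\Big\langle\sum_eQ_e\Big\rangle\le2k(z-1)\langle H\rangle+\varepsilon N .$$

*Proof.* Distribute each $Q_e$ among pairs of agents as follows:

- a leaver and an entrant receive $\Delta(x)$, provided $x+y\le z$;
- two leavers receive $-\Delta(x-1)$;
- two entrants receive $-\Delta(x+1)$.

Let $I_{ij}$ be the total received by $\{i,j\}$. Then $I_{ij}\le B:=2kz^p$, and
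$$\Phi(a^{\{i,j\}})-\Phi(a)\le h_i+h_j-I_{ij}.$$
Indeed, this would be an equality without the proviso $x+y\le z$. If $I_{ij}>h_i^++h_j^++\eta$, the pair is consequently $(\eta,B)$-open. So in all cases
$$I_{ij}\le h_i^++h_j^++\eta+B\,\mathbf 1\{\{i,j\}\text{ is open}\}.\tag{5}$$
Each agent lies in at most $2k(z-1)$ pairs with $I_{ij}>0$.

Call a resource *popular* if more than $M$ agents have access to it. There are at most $nkK/M$ popular resources. Let $\mathcal U$ consist of the pairs with access to a common resource that is not popular. Each agent lies in at most $kKM$ of these pairs. At most $z^2nkK/M$ pairs outside $\mathcal U$ have $I_{ij}>0$.

Summing (5) over the pairs with $I_{ij}>0$ gives
$$\sum_eQ_e\le2k(z-1)(H+H^-)+\eta kzn+\frac{Bz^2kK}{M}\,n+B\,\mathrm{op}.$$
Take $\eta$ small and $M$ large, and apply Lemmas III.2 and III.3. ∎

It remains to show that the interaction is positive near the worst case. For a resource with cost $x^j$, where $0\le j\le d$, let $Q$ be as in (4) with $z=q+2$. Put
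$$h=(y-w)(x+1)^j-(x-w)x^j,\qquad \sigma=\lambda y^{j+1}-(1-\mu)x^{j+1}-h .$$
Here $h$ is the contribution of the resource to $H$, and $\sigma$ is its slack in the smoothness inequality of [3].

**Lemma III.5.** *There are $\kappa,A_1,A_2>0$, depending only on $d$, such that for all $j\le d$ and all integers $x,y\ge w\ge0$,*
$$\sigma\ge0\qquad\text{and}\qquad y^{j+1}\le A_1(Q-\kappa h)+A_2\sigma .$$

*Proof.* Call the two cases with $j=d$, $y=1$, $w=0$ and $x\in\{q,q+1\}$ *critical*. In these cases $\sigma=0$. We first show that, for some $c>0$, all other cases satisfy
$$\sigma\ge c\,(x^{j+1}+y^{j+1}).\tag{6}$$

Let $R(\xi)=\lambda+\mu\xi^{d+1}$. Since $(\xi+1)^d$ is a strictly concave function of $\xi^{d+1}$, we have $(\xi+1)^d<R(\xi)$ for $\xi\ge0$ outside $[q,q+1]$. In particular, $\lambda>1$. Also $\mu>0$, and $(q+2)^d<(q+1)^{d+1}$ gives $\mu<1$.

Next, $(\xi+\frac12)^d<R(\xi)$ for every $\xi\ge0$. Only $[q,q+1]$ needs checking.

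- On $[q,q+\frac12]$ we have $(\xi+\frac12)^d\le R(q)\le R(\xi)$, and one of the two inequalities is strict.
- On $(q+\frac12,q+1]$, use the convexity of $R^{1/d}$. Its slope at $q+1$ is $4/3$ if $d=1$. If $d\ge2$, then $q\ge2$, and the slope is at most $\frac{(d+1)(q+2)}{d(q+1)}\le2$. Hence $R(\xi)^{1/d}\ge2\xi-q>\xi+\frac12$.

These inequalities pass to lower degrees. If $0\le\xi<u$ and $u^d\le R(\xi)$, then $u^j<\lambda+\mu\xi^{j+1}$ for $j<d$. For $u\le1$ this holds because $\lambda>1$, and for $u>1$ it follows on dividing by $u^{d-j}$.

Now write
$$\sigma=\lambda y^{j+1}+\mu x^{j+1}-y(x+1)^j+w\Delta(x).$$
For $y=0$, (6) is immediate. For $y\ge1$, put $\xi=x/y$, so that
$$\frac{\sigma}{x^{j+1}+y^{j+1}}\ge\frac{\lambda+\mu\xi^{j+1}-(\xi+1/y)^j}{1+\xi^{j+1}}.$$
For $y\ge2$, replacing $1/y$ by $1/2$ leaves a positive continuous function of $\xi$ with limit $\mu$ at infinity. For $y=1$, the right side is a sequence in $x$ with limit $\mu$. It is positive unless $j=d$ and $x\in\{q,q+1\}$, and there $w=1$ gives $\sigma>0$. This proves (6).

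In the critical cases, $h=(x+1)^d-x^{d+1}$ and
$$Q=xh+\binom x2\big(x^d+(x-1)^d\big).$$
At $x=q+1$ we have $Q-qh>0$. For $x\ge3$ this follows from $\binom x2\ge x$, while for $x=2$ we have $d=1$ and $Q-qh=2$. At $x=q$ we have $h>0$. Hence any $\kappa$ slightly below $q$ makes $Q-\kappa h$ positive in both cases.

Choose $A_1$ so that $A_1(Q-\kappa h)\ge1$ in both critical cases. Since $|Q|$ and $|h|$ are $O_d(x^{j+1}+y^{j+1})$, (6) lets us choose $A_2$ to cover all the others. ∎

*Proof of Theorem III.1.* Take $o$ optimal, so that $N\le n+L^*$. Let $\Sigma(a)\ge0$ be the sum of $\sigma$ over all resources and monomials, weighted by the cost coefficients. By definition,
$$H+\Sigma=(1-\mu)(\rho_dL^*-L).\tag{7}$$
Lemma III.5 gives $L^*\le A_1(\sum_eQ_e-\kappa H)+A_2\Sigma$ at every allocation.

Fix $\delta>0$. Eventually $\langle H\rangle+\delta N\ge0$ by Lemma III.2, and $\langle\sum_eQ_e\rangle\le2k(q+1)\langle H\rangle+\delta N$ by Lemma III.4. So for some $A$ depending only on $d$,
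$$L^*\le Ak\big(\langle H+\Sigma\rangle+2\delta N\big).$$
Substituting (7) and taking $\delta$ small proves the bound with $c_d=1/(2A)$.

For $d=1$ we have $q=1$, $\lambda=5/3$ and $\mu=1/3$. In this case $y^{j+1}\le Q+6\sigma$. This is immediate for $j=0$, and $Q=1$ in the critical cases. In the remaining cases,
$$6\sigma-y^2-\tbinom x2-\tbinom y2=\tfrac32(x-2y)^2+\tfrac12(5y^2-11y+x)+6w\ge0,$$
as one checks separately for $y=0,1,2$ and $y\ge3$. For $k\ge2$ this gives $L^*\le4k(\langle H+\Sigma\rangle+2\delta N)$. By (7), any constant below $3/8$ can serve as $c_1$. ∎

### B. Nearly Worst-Case Equilibria Survive Every Monotone Rule

The gain in Theorem III.1 vanishes as actions grow longer. Neither a better monotone rule nor much more time can prevent this.

**Theorem III.6.** *Suppose that a game $G_0$ has, under a linear local mechanism $T$, an equilibrium whose system cost is $\rho$ times the optimum. The games below use the same basis functions and the same mechanism.*

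*(i) There is $C$ such that for every $k\ge C$ there are $K=O(k^2)$, $c>0$, and games with arbitrarily large $n$, with the following properties. Each agent has $K$ actions of at most $k$ resources, $f_e(1)\le1$ for all $e$, and $L^*\ge n$. Under every monotone rule, started from a certain equilibrium or from a uniformly random allocation,*
$$\Pr\big[L(X_t)\ge(\rho-C/k)L^*\text{ for all }t\le e^{cn}\big]\ge1-e^{-cn}.\tag{8}$$

*(ii) For every $\varepsilon>0$ there are $c>0$ and arbitrarily large games with the following property. Multiply each $\ell_e$ by an independent factor in $[0,2]$ with mean $1$. With probability at least $1-\varepsilon$, the resulting game has an equilibrium of cost at least $(\rho-\varepsilon)L^*$, and it satisfies (8) from a uniformly random start with $\rho-\varepsilon$ in place of $\rho-C/k$.*

With the extremal game of [3] as $G_0$, part (i) shows that the order $1/k$ in Theorem III.1 is optimal. Part (ii) shows that approaching the PoA does not require accurately tuned individual coefficients. Both parts are consistent with [1], because the margins involved are positive but small.

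*Proof.* *Step 1: the game.* Scale $G_0$ so that $f_e(1)\le1$. Let it have $n_0$ agents, resource set $E_0$, system cost $L_0$, the given equilibrium $a^0$, and an optimum $o^0$. Let $\Lambda>0$ bound every agent's cost in every allocation of $G_0$.

Take $M$ copies of each agent, so that $n=n_0M$. In each of $r$ rounds, partition them into $M$ *teams*, each containing one copy of every original agent. Every team gets its own copy of $E_0$. Each agent has two kinds of action:

- its *good* action plays its part of $o^0$ in all $r$ teams, and uses $b$ private resources with $f_e(1)=1$;
- each of its $K-1$ *bad* actions plays its part of $a^0$ in all $r$ teams, and uses a distinct private resource of zero cost.

For (i), put $b=\lceil24\Lambda\rceil$ and $r=\lfloor(k-b)/|E_0|\rfloor$. Set
$$\zeta=\frac1{61n_0r^2},\qquad v=\Big\lfloor\frac{\zeta M}2\Big\rfloor,\qquad K=\Big\lceil\frac{60n_0}\zeta\Big\rceil .$$
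For large $M$ we have $n/K\le v/20$.

The optimum satisfies $rML_0(o^0)\le L^*\le rML_0(o^0)+nb$, so $L^*\ge n$ for large $k$. If at most $v$ agents are good, then $L\ge r(M-v)L_0(a^0)$, and hence $L/L^*\ge\rho-O(1/k)$. It remains to keep the number of good agents below $v$.

*Step 2: the teams.* For a set $U$ of agents, let
$$\chi(U)=\sum_{\text{teams}}(|U\cap\text{team}|-1)^+.$$
We claim that the teams can be chosen so that
$$\chi(U)\le2|U|\qquad\text{whenever }|U|\le\zeta M.\tag{9}$$
Choose the partitions independently and uniformly. For $|U|=u\le\zeta M$, reveal the $ru$ team assignments of $U$ one at a time. Each lands in a team that already holds a member of $U$ with conditional probability at most $2u/M$, and $\chi(U)$ counts these events. The probability that some set of size $u$ violates (9) is thus at most
$$\binom nu\binom{ru}{2u}\Big(\frac{2u}M\Big)^{2u}\le\Big(\frac{e^3n_0r^2u}{M}\Big)^u\le3^{-u}.$$
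These bounds sum to less than one, which proves the claim.

Let $Y$ be the set of good agents. Call an agent *exposed* if at least $24$ of its teams contain a member of $Y$ other than itself. An unexposed agent strictly prefers every bad action to its good one. Indeed, $a^0$ is an equilibrium, so the good action can save money only in the at most $23$ disturbed teams, and it saves less than $b$ there. Under a monotone rule, such an agent chooses the good action with probability at most $1/K$.

If $|Y|\le v$, then at most $v/5$ agents are exposed. To see this, let $Z$ be any set of at most $v$ exposed agents. A team with $j\ge2$ members of $Y\cup Z$ contributes at least $j/2$ to $\chi(Y\cup Z)$. By (9),
$$12|Z|\le\chi(Y\cup Z)\le2(v+|Z|),$$
so $|Z|\le v/5$.

*Step 3: persistence.* We use only that at most $v/4$ agents are exposed while $|Y|\le v$. Suppose that $0.9v\le|Y|<v$. The next revision increases $|Y|$ with probability at most $(v/4+n/K)/n\le0.3v/n$. It decreases $|Y|$ with probability at least $0.65v(1-1/K)/n\ge0.6v/n$. Hence $2^{|Y|}$ does not increase in expectation.

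When $|Y|<0.9v$, one revision increases $2^{|Y|}$ by at most $2^{0.9v}$. Initially $\mathbb E\,2^{|Y|}\le e^{n/K}\le2^{0.9v}$. This holds both for the uniform start and for an all-bad allocation, which is an equilibrium.

By optional stopping, $|Y|$ reaches $v$ within $j$ revisions with probability at most $(j+1)2^{-v/10}$. More than $j$ revisions occur by time $t$ with probability at most $nt/j$. Taking $j=\lceil2^{v/20}\rceil$ and $c$ small proves (i).

*Step 4: perturbation.* For (ii), take $r$ large and $b=\lceil r^{2/3}\rceil$. By linearity, each toll is multiplied by the same factor as its cost function.

Consider an agent's good cost minus its bad cost when all others are bad. This is a sum of $O(r)$ independent bounded terms, with total mean at least $b$. Call the agent *exceptional* if the sum is at most $96\Lambda$. By Hoeffding's inequality, this has probability $e^{-\Omega(r^{1/3})}$. Since $v/n=\Omega(r^{-2})$, Markov's inequality shows that at most $v/20$ agents are exceptional, with probability at least $1-\varepsilon/2$.

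Count exceptional agents as always exposed. Each disturbed team changes the cost difference by at most $4\Lambda$, so unexposed agents still strictly prefer their bad actions. At most $v/5+v/20=v/4$ agents are exposed while $|Y|\le v$, so Step 3 applies.

As $M\to\infty$, the all-bad and all-good system costs concentrate around their means. A set of at most $v$ good agents lowers the former by at most $2rvL_0(a^0)$. So for large $r$ and $M$, with probability at least $1-\varepsilon/2$, we have $L/L^*\ge\rho-\varepsilon$ whenever $|Y|\le v$.

Finally, start from $Y=\emptyset$ and repeatedly replace $Y$ by the corresponding set of exposed agents. These sets increase and have size at most $v/4$, so they stabilize at some $Y_\infty$. Give the agents outside $Y_\infty$ bad actions, and minimize $\Phi$ over the actions of the rest. The outside agents are unexposed, so the result is an equilibrium with at most $v/4$ good agents. ∎

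### C. Geometry Determines When Noise Minimizes the Potential

The preceding trap relies on expansion. Games that can be cut into small pieces behave very differently.

**Definition 3.** A family of games is *separable* if for every $\delta>0$ there is $s(\delta)$ with the following property. In each game of the family, the agents can be partitioned into groups of size at most $s(\delta)$ so that at most $\delta n$ resources are accessible to more than one group.

A family of graphs is *hyperfinite* [21] if for every $\delta>0$ there is $s$ such that each $n$-vertex member splits into components of at most $s$ vertices after deleting at most $\delta n$ edges. A game is *on* a graph if its agents are the vertices and any two agents with access to a common resource are adjacent.

**Theorem III.7.**

*(i) Fix a separable family of $(k,K,p)$-regular games and $\varepsilon>0$. Eventually*
$$\langle\Phi\rangle\le(1+\varepsilon)\Phi^*+\varepsilon n .$$

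*(ii) Let $\mathcal H$ be a family of graphs of degree at most $D$. If $\mathcal H$ is hyperfinite, then (i) applies to the $(k,K,p)$-regular games on $\mathcal H$. If it is not, then there is $\varepsilon>0$ such that, for every $W$, some untolled $(D+1,2,1)$-regular game on $\mathcal H$ has an equilibrium from which log-linear learning satisfies*
$$\mathbb E\Phi(X_t)>(1+\varepsilon)\Phi^*+\varepsilon n\qquad\text{for all }\beta\ge0\text{ and }t\le W.$$

The agents know nothing about the partition, which appears only in the analysis. The main difficulty in (i) is that the few shared resources may carry most of the traffic. We handle this by averaging over partitions at several scales.

*Proof of (i).* Let $o$ minimize $\Phi$, and assume that $1/\varepsilon$ is an integer. Put $z_1=1$. For $l=1,\dots,1/\varepsilon$, define
$$\delta_l=\varepsilon z_l^{-p-1},\qquad s_l=s(\delta_l),\qquad z_{l+1}=z_l+s_l/\varepsilon^2 .$$
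Let $\mathcal U_l$ be the partition for $\delta_l$, and let $Z_l$ be its set of shared resources. Write $\gamma_U=\Phi(a)-\Phi(a^U)$.

*Step 1: splitting the potential gap.* Fix $l$ and write $s=s_l$. On a given resource, let $m_U$ be the net change in load when group $U$ switches. Then
$$\Phi(a)-\Phi(o)=\sum_{U\in\mathcal U_l}\gamma_U+\sum_{e\in Z_l}R_e,\tag{10}$$
where
$$R_e=\sum_U\big[F(x+m_U)-F(x)\big]-\big[F(y)-F(x)\big].$$
With $u=x+y\ge1$, we claim that
$$R_e\le f(u)\min\{u,\,2^p\sqrt{su}\}.\tag{11}$$

Discard the terms with $m_U<0$. The positive $m_U$ sum to at most $y$, so the convexity of $F$ gives $R_e\le F(u)-F(y)\le xf(u)$. This proves the first bound in (11), and also the second when $x\le2\sqrt{su}$.

If $x>2\sqrt{su}$, then $x>4s$. By (1), every increment $\Delta(z)$ with $x-s<z\le u$ is at most $2^{p+1}f(u)/x$. Since $|m_U|\le s$,
$$F(x+m_U)-F(x)\le m_Uf(x+1)+|m_U|\,s\,2^{p+1}f(u)/x .$$
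Sum this over $U$, using $\sum_Um_U=y-x$, $\sum_U|m_U|\le u$ and $F(y)-F(x)\ge(y-x)f(x+1)$. We obtain $R_e\le2^{p+1}suf(u)/x$, which proves (11).

Now divide the resources of $Z_l$ by load:

- those with $u\le z_l$ contribute at most $\delta_lnz_l^{p+1}=\varepsilon n$ in total;
- each with $u>z_{l+1}$ contributes at most $2^p\varepsilon uf(u)$;
- each with $z_l<u\le z_{l+1}$ contributes at most $uf(u)$, and a resource lies in this range for at most one $l$.

By regularity, $\sum_euf(u)\le C_p(\Phi(a)+\Phi(o))$. The average over $l$ of the last sum in (10) is therefore at most $C_p\varepsilon(N+\Phi(a))$.

*Step 2: the gain of one group.* By (1), there is $A=A(p,\varepsilon)$ with $\Delta(x)\le\varepsilon f(x)+A$ for all $x\ge1$. Put $B=skA/\varepsilon$ and $J_U=\sum_{i\in U}J_i(a)$. We claim that
$$\gamma_U\le\varepsilon+\sum_{i\in U}h_i^-+2\varepsilon J_U+B\,\mathbf 1\{U\text{ is }(\varepsilon,2s^{p+1}B)\text{-open}\}.\tag{12}$$

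Applying $F(x+m)-F(x)\ge mf(x+1)$ on each resource gives
$$\gamma_U\le-\sum_{i\in U}h_i+\sum_{i\in U}\sum_{e\in a_i}\Delta_e(|a|_e)\le\sum_{i\in U}h_i^-+\varepsilon J_U+\varepsilon B .$$
This proves (12) when $J_U>B$. The case $\gamma_U<\varepsilon$ is trivial.

Suppose instead that $J_U\le B$ and $\gamma_U\ge\varepsilon$. Let $x_e'$ and $\Phi'$ be the loads and the potential with $U$ removed from the game. Then
$$\Phi'\le\Phi(a^U)\le\Phi(a)\le\Phi'+B,$$
so $\gamma_U\le B$. It also follows that the values $f_e(x_e'+1)$ sum to at most $2B$ over the resources that $U$ uses in $a$ or in $o$.

Adding at most $s$ users to such a resource raises the potential by at most $s^{p+1}f_e(x_e'+1)$. Hence $\Phi(a^{U'})\le\Phi'+2s^{p+1}B$ for every $U'\subseteq U$. So $U$ is open, and (12) holds.

*Step 3: averaging.* Sum (12) over $\mathcal U_l$, noting that $\sum_UJ_U\le2^p\Phi(a)$. Lemmas III.2 and III.3 show that eventually $\langle\sum_U\gamma_U\rangle\le C_p\varepsilon N$ for each of the finitely many $l$. Averaging (10) over $l$ gives $\langle\Phi\rangle-\Phi^*\le C_p\varepsilon N$. Rescaling $\varepsilon$ completes the proof. ∎

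*Proof of (ii).* Suppose that $\mathcal H$ is hyperfinite. Each deleted edge accounts for at most $kK$ shared resources, so the regular games on $\mathcal H$ form a separable family.

Suppose instead that hyperfiniteness fails for some $\delta\le1$. Given $s$, take a graph in $\mathcal H$ that cannot be split into components of size at most $s$ by deleting at most $\delta n$ edges. Repeatedly remove any nonempty set $U$ of at most $s$ vertices that has at most $\delta|U|/2$ edges to the other remaining vertices. Let $\Gamma$ be the induced graph that is left.

Deleting the edges cut along the way, together with all edges of $\Gamma$, splits the original graph. Therefore $\Gamma$ has more than $\delta n/D$ vertices. Moreover, every set $U$ of at most $s$ vertices of $\Gamma$ has at least $\delta|U|/2$ boundary edges in $\Gamma$.

For each edge $ij$ of $\Gamma$, create resources $(i,j)$ and $(j,i)$ with cost $x$. The good action of $i$ uses all resources $(j,i)$. Its bad action uses all resources $(i,j)$ and a private resource with cost $\delta x/4$. Agents outside $\Gamma$ have a single free action. Then $\Phi^*\le Dn$ and
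$$\Phi-\Phi^*=\#\{\text{edges whose ends disagree}\}+\tfrac\delta4\,\#\{\text{bad agents}\}.$$

Start from the all-bad allocation, which is an equilibrium. It suffices to show that, for $s$ large in terms of $W$, each $i\in\Gamma$ is bad at each time $t\le W$ with probability at least some $c(\delta,D)>0$.

Choose $\beta_1$ with $\sum_{m\ge1}D^{2m}e^{-\beta_1\delta m/4}\le\frac14$. If $\beta\le\beta_1$, every revision selects the bad action with probability at least $1/(1+e^{\beta_1(D+1)})$, which is enough.

Now let $\beta>\beta_1$. Choose $R$ with $(DW)^R/R!\le\frac14$, and take $s\ge(D+1)^R$. Consider a second process, driven by the same randomness, in which all agents at distance more than $R$ from $i$ are frozen bad. The two processes can differ at $i$ by time $W$ only if the clocks along some path of $R$ vertices ending at $i$ ring in order. This has probability at most $\frac14$.

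Good neighbors make the good action more likely, and the second process starts all bad. By monotone coupling, the probability that $i$ is good in that process is at most its stationary value.

If the connected set of good agents containing $i$ is $U$, then making $U$ bad lowers $\Phi$ by at least $\delta|U|/4$. This event therefore has stationary probability at most $e^{-\beta\delta|U|/4}$. At most $D^{2m}$ connected sets of size $m$ contain $i$, so the total is at most $\frac14$. This is the classical Peierls argument. Hence $i$ is bad in the original process with probability at least $\frac12$. ∎

## IV. Comparison of Tolling Mechanisms on Planar Networks

Consider a planar directed network with at most $D$ arcs at each vertex. The resources are the arcs, and each agent chooses among routes of at most $k$ arcs from its own origin to its own destination. The number of agents, and the number sharing any road, are arbitrary.

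**Corollary IV.1.** *Fix $D$, $k$, $d$ and $\varepsilon>0$. In such networks, with polynomial costs of degree $d$ and $\ell_e(1)\le1$, eventually $\langle L\rangle\le(\rho+\varepsilon)L^*+\varepsilon n$, where*

1. *$\rho=1$ under marginal-cost tolls;*
2. *$\rho=d+1$ without tolls;*
3. *$\rho=1+1/\sqrt3$ without tolls when $d=1$.*

Over all affine games, marginal-cost tolls have PoA $3$, against $5/2$ without tolls and about $2.012$ under optimal local tolls [5]. The mechanism that the PoA ranks last of the three is thus nearly optimal for noisy agents on these networks. The constant in item 3 is the affine price of stability [23], that is, the worst-case guarantee of the *best* equilibrium.

*Proof.* These games are regular with $K=(D+1)^k$. We check separability. The accessible arcs span a planar graph with at most $2nkK$ vertices. By Lipton and Tarjan [22], for every $\delta'>0$ there is $s'$ such that removing at most a $\delta'$ fraction of the vertices of any planar graph leaves components of at most $s'$ vertices. Choose such a set of vertices.

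Mark all arcs within distance $k$ of a removed vertex, and all arcs accessible to more than $M$ agents. For small $\delta'$ and large $M$, at most $\delta n$ arcs are marked. An unmarked arc lies in the same component as the origin of every agent with access to it. Group the agents with access to an unmarked arc by component, and make the others singletons. The groups have at most $Ds'M$ members and share only marked arcs. So Theorem III.7(i) applies.

Item 1 follows because $\Phi=L$ under marginal-cost tolls. Item 2 follows from $\Phi\le L\le(d+1)\Phi$.

For item 3 we combine the potential with the equilibrium inequalities, as in [23]. With $\theta=1/\sqrt3$ and $o$ optimal, we claim that
$$L(a)\le(1+\theta)L(o)+\Phi(a)-\Phi(o)-\theta H(a).\tag{13}$$
Bound $H$ by the sum in (3). A constant cost then contributes $\theta x\ge0$ to the right side minus the left side. The cost $x$ contributes
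$$(\theta-\tfrac12)\big(x-(2+\sqrt3)y\big)^2+\tfrac x2-(\theta+\tfrac12)y .$$
This is nonnegative for $y=0$, and it equals $(\theta-\frac12)(x^2-x)\ge0$ for $y=1$. For $y\ge2$, its minimum over real $x$ exceeds $0.78y-0.81>0$. This proves (13). Average (13) over the window, and apply Theorem III.7(i) and Lemma III.2. ∎

## V. Conclusion

For regular untolled games with polynomial costs of fixed degree and actions of size at most $k$, monotone randomization improves the worst-case ratio by $\Theta(1/k)$. Boundedly many revisions per agent achieve this order, and exponentially many do not improve it. On separable families, log-linear learning nearly minimizes the potential in bounded time, and hyperfiniteness is the exact condition for bounded-degree interaction graphs.

Our time bounds are independent of the size of the game, but they grow very rapidly with $1/\varepsilon$. The constants in Theorems III.1 and III.6 do not match. The lower bound also uses $O(k^2)$ actions per agent, most of them equivalent, so it remains open whether noise can gain more when each agent has only two.
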